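\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\Xs}{X_\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}
\newcommand{\dg}[1]{\|#1\|_{\dagger}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Augmented Lagrangian Method for Matrix Completion\\ Never Exceeds the Solution Rank}
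\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank solvers based on the augmented Lagrangian method (ALM) are economical when the convex subproblems met during a run have low-rank solutions. Ding, Lu, and Yang proved this for multipliers close to a strictly complementary dual solution. Whether a run ever reaches such multipliers, and what happens before it does, remained open. We answer both questions for matrix completion. Let $M$ be a $\mu$-incoherent matrix of rank $r$ and arbitrary condition number, observed at $O(\mu^2r^8n\log n)$ random entries. With high probability, for ALM started at the zero multiplier and for every sequence of penalties, every subproblem has a unique solution, and its rank is at most $r$. For any fixed penalty, the dual values converge at a dimension-free linear rate and the multipliers converge to a strictly complementary solution. For moderate penalties, gradient descent on the Burer--Monteiro factorization solves every subproblem to global optimality from a randomly perturbed warm start. The argument also proves that the iterates of singular value thresholding have rank at most $r$ when the stepsize is the inverse sampling rate. The main tool is a norm, adapted to the sampling pattern, in which the sampling error is small along all trajectories at once. Primal simplicity alone is not enough: we give a primal simple program with a rank-one solution on which every ALM iterate has at least the Barvinok--Pataki rank.
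\end{abstract}

\section{Introduction}
Many semidefinite programs (SDPs) have an $n\times n$ matrix variable and a solution of rank $r\ll n$. A standard way to exploit this is to run the \emph{augmented Lagrangian method} (ALM) \cite{Roc76} and to write the variable of each subproblem as $FF^\top$ with a thin factor $F$, following Burer and Monteiro (BM) \cite{BM03}. This combination, ALM-BM, underlies several current large-scale solvers \cite{DLY25,LLGY26,MSC24,WH23}.

The factor has to represent the solutions of the subproblems, and these differ from the solution of the SDP. In general their rank is controlled only by the Barvinok--Pataki bound, about $\sqrt{2m}$ for $m$ constraints \cite{Bar95,Pat98}. Ding, Lu, and Yang \cite{DLY25} showed that much more is true for a \emph{primal simple} SDP, that is, one with strong duality, strict complementarity, and a unique primal solution. If the multiplier is near a strictly complementary dual solution, then the subproblem has a unique solution of rank $r$. If the factor also starts near a solution, then gradient descent converges linearly. Their examples show that these conclusions can fail at other multipliers and other starting points.

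\medskip\noindent\textbf{Challenges: localization along an actual run.}
A solver starts from the zero multiplier, far outside the local region. Moreover, the dual solution of a problem such as matrix completion is typically not unique \cite{DU21}, and the multipliers might converge to a dual solution that is not strictly complementary. In that case the local theory need never apply. This leaves a first question:
\begin{center}
\textit{Are the subproblems that ALM actually generates of low rank, from the first iteration on?}
\end{center}
Even if they are, consecutive solutions can be far apart early in the run, which raises a second question:
\begin{center}
\textit{Can low-rank first-order methods follow the whole run without a local initialization?}
\end{center}

\noindent\textbf{Our contribution.}
We answer both questions affirmatively for matrix completion, one of the two benchmark problems of \cite{DLY25}. For bounded rank and incoherence we use $O(n\log n)$ samples, the order needed for recovery by any method \cite{CT10}. The sample size in the main theorem depends neither on the condition number nor on the penalties.
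\begin{itemize}
\item \textbf{Global low-rankness and automatic dual localization.} By Theorem~\ref{thm:main}, every subproblem has a unique solution of rank at most $r$, and the dual slack keeps a constant spectral gap. The limiting multiplier is strictly complementary, so the dual localization assumed in \cite{DLY25} becomes a conclusion.
\item \textbf{Global convergence of gradient descent on the subproblems.} By Theorem~\ref{thm:gd}, unregularized gradient descent with a factor of width $r$ almost surely solves each subproblem globally, for moderate penalties. Thus ALM-BM reproduces the convex method.
\item \textbf{Methods with one partial eigendecomposition per iteration.} Theorem~\ref{thm:one} treats a linearized ALM whose error bound halves at every iteration. It also treats singular value thresholding, whose iterates Cai, Cand\`es, and Shen \cite{CCS10} observed empirically to have low rank.
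\item \textbf{An invariant norm for random sampling.} These results follow from one deterministic property, \emph{invariant isometry}, which Theorem~\ref{thm:sample} establishes for random entries. Proposition~\ref{prop:bad} shows that primal simplicity cannot replace it.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:rel} reviews related work. Section~\ref{sec:prelim} fixes notation and introduces invariant isometry. Section~\ref{sec:main} contains the main theorem, its proof, and the counterexample. Sections~\ref{sec:gd} and~\ref{sec:one} treat gradient descent and the one-step methods, and Section~\ref{sec:concl} concludes. The probabilistic argument is in Appendix~\ref{app:sample}.

\subsection{Related work}\label{sec:rel}
\textbf{Rank of the iterates of SDP solvers.}
The closest work is \cite{DLY25}. Other local results include the exactness of truncated projections near a solution \cite{GK25} and growth bounds for overparametrized factorizations \cite{Din26}. Global guarantees for generic costs are available near the Barvinok--Pataki rank \cite{BVB16,LLGY26}. The paper \cite{LLGY26} identifies the rank of transient subproblems as an obstacle for rank-adaptive solvers. Linear convergence of ALM under strict complementarity is known \cite{LDZ24}, without control of the rank. The selection of complementary solutions by a modified method is studied in \cite{DY26}; we analyze the unmodified ALM.

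\textbf{Matrix completion.}
Exact recovery by nuclear norm minimization goes back to \cite{CR09}. It is known with far better dependence on $r$ than ours \cite{DC20,Yan26}, but those results concern the optimum of the program. Chen, Chi, Fan, Ma, and Yan \cite{CCFMY20} show that nuclear-norm regularized least squares, which is the \emph{first} ALM subproblem, has a solution extremely close to a rank-$r$ matrix. They assume a suitably tuned regularization and a sample size polynomial in the condition number. Stagewise nonconvex methods avoid the condition number \cite{JN15}, but impose the rank by truncation. For sparse vectors, Osher et al.\ \cite{ORXYY16} prove that Bregman dynamics select no false coordinates, by comparison with a process confined to the true support. Matrix iterates do not stay in the true singular subspaces, and controlling their rotation is our main task.

\textbf{Leave-one-out analysis.}
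Incoherence of iterates is commonly proved by comparing a trajectory with copies that omit the randomness of one row \cite{MWCC20,DC20,MF24}. We use the same comparison, but apply it to a family of tree-shaped polynomials that does not depend on the algorithm. Bounds for path-shaped polynomials appear in \cite{JN15}, and tree expansions are standard in the analysis of message passing \cite{BLM15}. We turn such bounds into a norm. We also use the Schur product estimate familiar from \cite{BJ14}.

\section{Preliminaries: Basic setup and invariant isometry}\label{sec:prelim}
We first describe the program and the method. We then state the property of the constraint map on which the analysis rests.

\subsection{Basic setup on matrix completion, ALM, and notation}
Let $M=\sum_{i=1}^r\sigma_iu_iv_i^\top\in\R^{n_1\times n_2}$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}:=0$. Set
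\[
n=n_1+n_2,\qquad w_i=\frac1{\sqrt2}\begin{bmatrix}u_i\\ v_i\end{bmatrix},\qquad \Xs=\sum_{i=1}^r\sigma_iw_iw_i^\top .
\]
Each position belongs to the observed set $\Omega$ independently with probability $p$. Define
\begin{equation}\label{eq:A}
(\A X)_{ij}=2p^{-1/2}X_{i,n_1+j}\quad ((i,j)\in\Omega),\qquad b=\A\Xs .
\end{equation}
Nuclear norm minimization is the SDP
\begin{equation}\label{eq:P}\tag{P}
\min_{X\in\mathbb S^n}\ \tr X\quad\text{s.t.}\quad \A X=b,\quad X\succeq0 .
\end{equation}
Up to scaling, this is the formulation used in \cite{DLY25}. Its dual maximizes $\ip by$ over $\mathcal D=\{y: Z(y):=I-\A^*y\succeq0\}$. Given penalties $\rho_t>0$, the $t$-th subproblem is
\begin{equation}\label{eq:ALP}\tag{AL-P}
\min_{X\succeq0}\ \mathcal L_t(X):=\tr X+\ip{y_{t-1}}{b-\A X}+\frac{\rho_t}2\|\A X-b\|^2 ,
\end{equation}
and the method is
\begin{equation}\label{eq:ALM}\tag{ALM}
X_0=0,\quad y_0=0,\qquad X_t\in\argmin_{X\succeq0}\mathcal L_t(X),\qquad y_t=y_{t-1}+\rho_t(b-\A X_t).
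\end{equation}
Minimizers exist because $\mathcal L_t$ is coercive on the cone. The optimality conditions give
\begin{equation}\label{eq:kkt}
Z(y_t)\succeq0,\qquad Z(y_t)X_t=0,\qquad y_t=\operatorname{Proj}_{\mathcal D}(y_{t-1}+\rho_tb).
\end{equation}
In particular, $y_t$ and $\A X_t$ do not depend on the choice of minimizer.

\paragraph{Notation}
Eigenvalues are listed in decreasing order, $\|\cdot\|$ is the Euclidean norm, and $\row G$ is the largest norm of a row of $G$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. We write $\tau_t=\rho_1+\dots+\rho_t$ and $H_t=X_t-\Xs$. Put
\[
J=\diag(I_{n_1},-I_{n_2}),\qquad \Pi(X)=X-JXJ,\qquad Q=[w_1,\dots,w_r,Jw_1,\dots,Jw_r].
\]
The columns of $Q$ are orthonormal, and $JQ=QJ_0$, where $J_0$ swaps the two groups of columns. We call $M$ \emph{$\mu$-incoherent} if $\row Q^2\le\mu r/n$. For square matrices this is the usual notion, up to a factor of two.

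Let $P_\ell$ be the projector onto the orthogonal complement of $\{w_i,Jw_i:i\le\ell\}$, and let $P=P_r=I-QQ^\top$. These projectors commute with $J$. A symmetric matrix $Y$ is \emph{odd} if $JYJ=-Y$. The matrices $\A^*y$ and $\Pi(X)$ are odd. The spectrum of an odd matrix is symmetric about zero, and $P_\ell$ has corank $2\ell$. Hence
\begin{equation}\label{eq:count}
\lambda_{\ell+1}(Y)\le\op{YP_\ell}\qquad\text{for every odd }Y .
\end{equation}

\subsection{Invariant isometry}
The mean of $\A^*\A$ is $\Pi$. We write $\W=\A^*\A-\Pi$ for the sampling error, and apply $\W$ to a nonsymmetric matrix through its symmetric part. This error is not small on all low-rank matrices. We ask instead that it be small in a norm which also measures its output.

\begin{mydef}[Invariant isometry]\label{def:ii}
A linear map $\A$ whose adjoint takes odd values is an \emph{$\varepsilon$-invariant isometry} if there is a norm $\tn\cdot$ on $\R^{n\times2r}$ such that
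\begin{gather}
\op G\le\tn G,\qquad \tn Q=1,\qquad \tn{JG}=\tn G,\qquad \tn{GO}\le\tn G\,\op O,\label{eq:N}\\
\tn{\W(G_1G_2^\top)G_3}\le\varepsilon\,\tn{G_1}\,\tn{G_2}\,\tn{G_3},\label{eq:I1}\\
\fro{\W(G_1G_2^\top)G_3}\le\varepsilon\,\fro{G_1}\,\tn{G_2}\,\tn{G_3}\label{eq:I2}
\end{gather}
for all $G,G_1,G_2,G_3\in\R^{n\times2r}$ and $O\in\R^{2r\times2r}$.
\end{mydef}

\begin{thm}\label{thm:sample}
Suppose that $M$ is $\mu$-incoherent and $np\ge\log n$. With probability at least $1-n^{-10}$, the map \eqref{eq:A} is an $\varepsilon$-invariant isometry with
\[
\varepsilon= C\mu r^{3/2}\sqrt{\frac{\log n}{np}} .
\]
\end{thm}

The proof is in Appendix~\ref{app:sample}. The rest of the paper uses only Definition~\ref{def:ii}. For an $n\times n$ matrix $E$ we set
\[
\tn E_{\mathrm{op}}=\sup_{\tn G\le1}\tn{EG},\qquad \dg E=\sup_{\tn G\le1}\fro{EG}.
\]
By \eqref{eq:N}, $\tn P_{\mathrm{op}}\le2$. If $E$ is symmetric, testing on an eigenvector gives $\op E\le\tn E_{\mathrm{op}}$.

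\section{Global low-rankness and dual localization of \eqref{eq:ALP}}\label{sec:main}
This section states the main theorem, proves it, and shows that primal simplicity alone does not imply it.

\begin{thm}\label{thm:main}
Suppose that $\A$ is an $\varepsilon$-invariant isometry with $\varepsilon\le cr^{-5/2}$. For a $\mu$-incoherent $M$, this holds with probability at least $1-n^{-10}$ when
\begin{equation}\label{eq:p}
p\ge C\mu^2r^8\,\frac{\log n}n .
\end{equation}
Then \eqref{eq:ALM} has the following properties for every sequence of positive penalties.

(1) Low-rankness: for every $t\ge1$, the solution of \eqref{eq:ALP} is unique, and
\[
\rank(X_t)\le r,\qquad \lambda_{n-r}(Z(y_t))\ge0.9 .
\]
In particular, the subproblem is strictly complementary whenever $\rank(X_t)=r$.

(2) Finite length and linear convergence: $\sum_{t\ge1}\rho_t\fro{X_t-\Xs}\le Cr$, and for every $t\ge0$,
\begin{equation}\label{eq:rate}
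\max\Big\{\tr\Xs-\ip b{y_t},\ \frac{\rho_{t+1}}4\fro{X_{t+1}-\Xs}^2\Big\}\le2\tr\Xs\prod_{s=1}^t\Big(1+\frac{\rho_s\sigma_r}3\Big)^{-1}.
\end{equation}

(3) Dual localization: if $\sum_t\rho_t=\infty$, then $y_t$ converges to a dual solution $y_\infty$ with $\lambda_{n-r}(Z(y_\infty))\ge0.9$. The matrix $\Xs$ is the unique solution of \eqref{eq:P}, and $(\Xs,y_\infty)$ is strictly complementary.
\end{thm}

\begin{rem}[Uniformity]
The good event depends only on $\Omega$ and the singular vectors of $M$. It covers all singular values and all penalty sequences at once, including penalties chosen adaptively from the data.
\end{rem}

\begin{rem}[Comparison with local and Euclidean arguments]
Since $\op\A^2=2/p$, the dual neighborhood in \cite[Theorem~1]{DLY25} has radius $O(p)$ here. The distance from $y_0$ to the dual solution set is at least a constant. The natural global argument uses nonexpansiveness to bound $\|y_t\|^2$ by $O(r)$. It gives only $\rank(X_t)\le\fro{\A^*y_t}^2=O(r/p)$, which is nearly linear in $n$.
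\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}
We view the method as ALM with all entries observed, driven by the sampling error. We bound the length of the driven trajectory in terms of the forcing. Invariant isometry then bounds the forcing in terms of the length.

\paragraph{Perturbed runs}
A \emph{perturbed run} consists of penalties $\rho_t>0$ and symmetric matrices $X_t,Y_t,E_t$ for $1\le t\le\bar t$. We require that $Y_0=0$, that each $E_t$ be odd, and that
\begin{equation}\label{eq:run}
Y_t=Y_{t-1}-\rho_t\Pi(H_t)+E_t,\qquad Z_t:=I-Y_t\succeq0,\qquad X_t\succeq0,\qquad Z_tX_t=0 .
\end{equation}
By \eqref{eq:kkt}, ALM is a perturbed run with $Y_t=\A^*y_t$ and $E_t=-\rho_t\W(H_t)$. In any perturbed run $Y_t$ is odd, so
\begin{equation}\label{eq:odd}
0\preceq Z_t\preceq2I,\qquad Y_tX_t=X_t,\qquad Y_t\,JX_tJ=-JX_tJ .
\end{equation}
In particular, the range of $JX_tJ$ is orthogonal to $\ker Z_t$. We track the quantities
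\[
z_{i,t}=Z_tw_i,\qquad \zeta_t^2=\sum_{i=1}^r\|z_{i,t}\|^2,\qquad g_t=\ip{\Xs}{Z_t}.
\]

\paragraph{Two auxiliary lemmas}
The first lemma needs no smallness assumption.

\begin{lem}\label{lem:id}
Every perturbed run satisfies $\fro{H_t}^2\le\ip{H_t}{\Pi(H_t)}$ and
\begin{align}
\rho_t\fro{H_t}^2&\le g_{t-1}-g_t+\ip{E_t}{H_t},\label{eq:a}\\
(1+\rho_t\sigma_i/2)\|z_{i,t}\|&\le\|z_{i,t-1}\|+\op{E_t},\label{eq:b}\\
\zeta_t^2+2\rho_tg_t+\sum_i\|z_{i,t}-z_{i,t-1}\|^2&\le\zeta_{t-1}^2+2\sum_i\|z_{i,t}\|\,\|E_tw_i\|,\label{eq:c}\\
\op{Y_tP_\ell}&\le\tau_t\sigma_{\ell+1}+\sum_{s\le t}\op{E_s}\qquad(0\le\ell\le r).\label{eq:d}
\end{align}
If the projector $\Lambda_t$ onto $\ker Z_t$ has rank at most $r$, then also
\begin{equation}\label{eq:e}
\rho_t\fro{\Lambda_tH_t\Lambda_t}\le\sum_iw_i^\top(Z_{t-1}-Z_t)w_i+3r\op{E_t}.
\end{equation}
\end{lem}

\begin{proof}
We drop the index $t$ where possible, and use $Z_t-Z_{t-1}=\rho\Pi(H)-E$ throughout.

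Since $\ip X{JXJ}=\ip{\Xs}{J\Xs J}=0$, we have $\ip H{JHJ}=-2\ip X{J\Xs J}\le0$. This is the first claim. Together with $\ip H{Z_t-Z_{t-1}}=g_{t-1}-g_t-\ip X{Z_{t-1}}$, it gives \eqref{eq:a}.

By \eqref{eq:odd} and $\Pi(\Xs)w_i=\sigma_iw_i$,
\[
\ip{z_{i,t}}{\Pi(H)w_i}=-2w_i^\top JXJw_i-\sigma_iw_i^\top Z_tw_i .
\]
Therefore
\[
\ip{z_{i,t}}{z_{i,t}-z_{i,t-1}}\le-\rho\sigma_iw_i^\top Z_tw_i+\|z_{i,t}\|\,\|Ew_i\| .
\]
As $w_i^\top Z_tw_i\ge\|z_{i,t}\|^2/2$, this gives \eqref{eq:b}. Expanding the left side into squares and summing over $i$ gives \eqref{eq:c}.

For a unit vector $x\in\range P_\ell$, we have $Y_tx+\rho\Pi(X)x=Y_{t-1}x+\rho\Pi(\Xs)x+Ex$. The two terms on the left have inner product $\rho x^\top(X+JXJ)x\ge0$. Hence $\|Y_tx\|\le\|Y_{t-1}x\|+\rho\sigma_{\ell+1}+\op E$, and \eqref{eq:d} follows.

Finally, $\Lambda JXJ\Lambda=0$ implies $\Lambda H\Lambda\preceq\Lambda\Pi(H)\Lambda$. Also $\rho\Lambda\Pi(H)\Lambda=\Lambda(E-Z_{t-1})\Lambda\preceq\Lambda E\Lambda$. So $\Lambda(E-\rho H)\Lambda$ is positive semidefinite, and its Frobenius norm is at most its trace. Consequently
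\[
\rho\fro{\Lambda H\Lambda}\le-\rho\tr(\Lambda H)+2r\op E .
\]
The matrix $\bar Y=\Pi(\sum_iw_iw_i^\top)$ satisfies $\bar Y\preceq I$ and $\ip{\bar Y}{\Xs}=\tr\Xs$. Since $\Lambda X=X$,
\[
\tr(\Lambda H)\ge\tr H\ge\ip{\bar Y}H=\sum_iw_i^\top\Pi(H)w_i .
\]
Substituting $\rho\Pi(H)=Z_t-Z_{t-1}+E$ proves \eqref{eq:e}.
\end{proof}

Fix $\theta=c_0r^{-3/2}$, where $c_0\le1/100$ is an absolute constant chosen below. Define the \emph{defect} of step $t$ by
\[
d_t=\max\Big\{\tn{PY_t}_{\mathrm{op}},\ \max_{0\le\ell\le r}\big(\op{Y_tP_\ell}-\tau_t\sigma_{\ell+1}\big)\Big\}.
\]
It is a continuous function of $(Y_t,\tau_t)$, and $d_0=0$. The second lemma describes $X_t$ when the defect is small. Write
\[
T_t=PY_tQ,\qquad A_t=Q^\top X_tQ,\qquad D_t=Q^\top H_tQ,\qquad B_t=PX_tQ .
\]

\begin{lem}\label{lem:str}
If $d_t\le2\theta$, then $\dim\ker Z_t\le r$. Moreover, there is a matrix $\Theta_t$, depending only on $Y_t$, such that $\tn{\Theta_t}\le3\theta$ and $Px=\Theta_tQ^\top x$ for all $x\in\ker Z_t$. For every symmetric $E$,
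\begin{equation}\label{eq:WH}
\begin{gathered}
\tn{\W(H_t)}_{\mathrm{op}}\le3\varepsilon\big(\fro{H_t}+\tn{B_t}\big),\\
\dg{\W(H_t)}\le4\varepsilon\fro{H_t},\qquad |\ip E{H_t}|\le4\dg E\fro{H_t}.
\end{gathered}
\end{equation}
These bounds also hold for $H_0=-\Xs$, with $B_0=0$.
\end{lem}

\begin{proof}
The dimension bound is \eqref{eq:count} with $\ell=r$. If $Y_tx=x$, then $(I-PY_t)Px=T_tQ^\top x$. So we take $\Theta_t=(I-PY_t)^{-1}T_t$, whose norm is at most $2\theta/(1-2\theta)$. It follows that $PX_tP=\Theta_tB_t^\top$. Thus $H_t$ is the symmetric part of
\[
(QD_t+2B_t)Q^\top+B_t\Theta_t^\top .
\]
Now apply \eqref{eq:I1}, \eqref{eq:I2}, and $\fro{D_t},\fro{B_t}\le\fro{H_t}$.
\end{proof}

\paragraph{A stability estimate}
We measure a run by
\[
S_1=\sum_t\rho_t\fro{H_t},\qquad S_2=\sum_t\rho_t\tau_t\fro{H_t}^2,\qquad S_3=\sum_t\rho_t\tn{B_t},\qquad S=S_1+S_2+S_3,
\]
and its forcing by
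\[
\alpha=\sum_t\tn{E_t}_{\mathrm{op}},\qquad \xi=\sum_t\frac{\tau_t}{\rho_t}\dg{E_t}^2 .
\]
All these sums range over $1\le t\le\bar t$.

\begin{prop}[Stability]\label{prop:stab}
For every $K\ge1$ there is $c_K>0$ with the following property. Let $\varepsilon\le c_Kr^{-5/2}$. Suppose that a perturbed run satisfies $d_t\le2\theta$ for all $t\le\bar t$, and
\begin{equation}\label{eq:forcing}
\alpha\le K\varepsilon(S+r),\qquad \xi\le K\varepsilon^2(S+r).
\end{equation}
Then $S\le Cr$, and $d_t\le\theta$ for all $t\le\bar t$.
\end{prop}

\begin{proof}
The implied constants below do not depend on $c_0$ or $K$. Summing \eqref{eq:b} gives $\sum_t\rho_t\sigma_i\|z_{i,t}\|\le2(1+\alpha)$. Both $g_t$ and $\fro{\Xs Z_t}$ are at most $\sum_i\sigma_i\|z_{i,t}\|$, so
\begin{equation}\label{eq:sumg}
\sum_t\rho_tg_t\le2r(1+\alpha),\qquad \sum_t\rho_t\fro{\Xs Z_t}\le2r(1+\alpha).
\end{equation}

\underline{\textit{Bound on $S_2$.}}
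This step adapts the time-weighted estimate for proximal methods \cite{Gul91}. Multiply \eqref{eq:a} by $\tau_{t-1}$ and sum by parts. By \eqref{eq:WH} and Cauchy--Schwarz,
\[
\sum_t\rho_t\tau_{t-1}\fro{H_t}^2\le\sum_t\rho_tg_t+4\sqrt{\xi S_2}.
\]
To replace $\tau_{t-1}$ by $\tau_t$, note that $P\Pi(H_t)P=\Pi(\Theta_tB_t^\top)$ and that $\Pi(H_t)$ is odd. Hence
\[
\fro{H_t}\le\fro{\Pi(H_t)}\le6\theta\fro{H_t}+2\Big(\sum_i\|\Pi(H_t)w_i\|^2\Big)^{1/2}.
\]
Since $\rho_t\Pi(H_t)w_i=z_{i,t}-z_{i,t-1}+E_tw_i$, we obtain
\[
\rho_t^2\fro{H_t}^2\lesssim\sum_i\|z_{i,t}-z_{i,t-1}\|^2+\dg{E_t}^2 .
\]
By \eqref{eq:c} and $\|z_{i,t}\|\le2$, the right sides sum to at most $r+4r\alpha+\xi$. Adding the two estimates and absorbing $\sqrt{\xi S_2}$ yields
\begin{equation}\label{eq:S2}
S_2\lesssim r(1+\alpha)+\xi .
\end{equation}

\underline{\textit{Bound on $S_1$.}}
We divide the steps into three classes. This is where the condition number is avoided.

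The first class consists of the steps with $\sigma_i\tau_t\in[1/4,1]$ for some $i$. For each $i$, these steps satisfy $\sum\rho_t/\tau_t\le1+\log4\le3$. By Cauchy--Schwarz, the class contributes at most $\sqrt{3rS_2}$ to $S_1$.

For any other step, let $\ell$ be the number of indices with $\sigma_i\tau_t>1$. Then $\sigma_{\ell+1}\tau_t<1/4$. The second class consists of the steps with $\dim\ker Z_t<\ell$. For them $\rank X_t<\ell$, so $\fro{H_t}\ge\sigma_\ell>1/\tau_t$. This class contributes at most $S_2$.

In the third class $\dim\ker Z_t\ge\ell$, while \eqref{eq:count} gives $\lambda_{\ell+1}(Y_t)\le1/4+2\theta\le1/2$. So every nonzero eigenvalue of $Z_t$ is at least $1/2$. As $H_tZ_t=-\Xs Z_t$,
\[
\fro{H_t}\le\fro{\Lambda_tH_t\Lambda_t}+2\fro{H_t(I-\Lambda_t)}\le\fro{\Lambda_tH_t\Lambda_t}+4\fro{\Xs Z_t}.
\]
Multiply by $\rho_t$ and extend the sum of the right sides to all steps. The first term telescopes by \eqref{eq:e}, and the second is bounded by \eqref{eq:sumg}. Altogether,
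\begin{equation}\label{eq:S1}
S_1\lesssim r(1+\alpha)+\xi .
\end{equation}

\underline{\textit{Bound on $S_3$.}}
From $X_t=Y_tX_t$ we get
\[
B_t=T_tA_t+PY_tB_t,\qquad\text{and so}\qquad \tn{B_t}\le2\tn{T_tA_t}.
\]
We also have $P\Pi(H_t)Q=B_t-JB_tJ_0$ and $JT_t=-T_tJ_0$. Multiplying \eqref{eq:run} by $P$ on the left and $Q$ on the right therefore gives
\begin{equation}\label{eq:tilt}
T_t\big(I+\rho_t(A_t+J_0A_tJ_0)\big)=T_{t-1}+\Phi_t,
\end{equation}
where $\Phi_t=PE_tQ-\rho_t(PY_tB_t-JPY_tB_tJ_0)$. Because $A_t\succeq0$, the matrix multiplying $T_t$ has an inverse of norm at most one. Hence, by \eqref{eq:N},
\begin{equation}\label{eq:phi}
\tn{T_t}\le\varphi:=\sum_s\tn{\Phi_s}\le2\alpha+4\theta S_3 .
\end{equation}
Let $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ and $\bar D_t=D_t+J_0D_tJ_0$. Then
\[
A_t=\diag(\Sigma,0)+D_t,\qquad A_t+J_0A_tJ_0=\diag(\Sigma,\Sigma)+\bar D_t .
\]
For $i\le r$, multiply \eqref{eq:tilt} on the right by the coordinate projector $O_i=e_ie_i^\top$. Using $\tn{T_t}\le2\theta$, we find
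\[
(1+\rho_t\sigma_i)\tn{T_tO_i}\le\tn{T_{t-1}O_i}+\tn{\Phi_t}+2\theta\rho_t\|\bar D_te_i\| .
\]
Summing over $t$ and $i$ gives $\sum_{t,i}\rho_t\sigma_i\tn{T_tO_i}\le r\varphi+4\theta\sqrt r\,S_1$. Since $T_tA_t=\sum_i\sigma_iT_tO_i+T_tD_t$, it follows that $S_3\lesssim r\varphi+\theta\sqrt r\,S_1$. Insert \eqref{eq:phi}. For small $c_0$ the term $r\theta S_3$ can be absorbed, so
\begin{equation}\label{eq:S3}
S_3\lesssim r\alpha+\theta\sqrt r\,S_1 .
\end{equation}

\underline{\textit{Conclusion.}}
By \eqref{eq:S2}, \eqref{eq:S1}, and \eqref{eq:S3}, we have $S\lesssim r+r\alpha+\xi$. For small $c_K$, assumption \eqref{eq:forcing} then gives $S\lesssim r$. Consequently $\alpha\lesssim Kc_Kr^{-3/2}$ and $S_3\lesssim Kc_K+c_0$. Summing \eqref{eq:run} shows that
\[
PY_t=T_tQ^\top+\sum_{s\le t}\big(PE_sP-\rho_s\Pi(\Theta_sB_s^\top)\big).
\]
So $\tn{PY_t}_{\mathrm{op}}\le\varphi+4\alpha+6\theta S_3$. Together with \eqref{eq:d}, this yields
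\[
d_t\lesssim\alpha+\theta S_3\lesssim\theta\,(Kc_K/c_0+c_0).
\]
Choosing first $c_0$ and then $c_K$ small gives $d_t\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sufficiency of \eqref{eq:p} follows from Theorem~\ref{thm:sample}.

\underline{\textit{The defect stays small.}}
By \eqref{eq:WH}, any finite ALM run with all defects at most $2\theta$ satisfies \eqref{eq:forcing} with $K=16$. Suppose that $d_t\le\theta$ for $t<\bar t$. Replace the penalty $\rho_{\bar t}$ by $s\rho_{\bar t}$ with $0<s\le1$, and let $d(s)$ be the resulting defect. By the projection formula in \eqref{eq:kkt}, $d$ is continuous and tends to $d_{\bar t-1}\le\theta$ as $s\to0$. By Proposition~\ref{prop:stab}, it takes no value in $(\theta,2\theta]$. Hence $d(1)\le\theta$. By induction, $d_t\le\theta$ for all $t$, and $S\le Cr$ for every $\bar t$. The rank and eigenvalue bounds in (1) now follow from \eqref{eq:count}.

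\underline{\textit{Uniqueness.}}
Let $\Delta$ be the difference of two solutions of the $t$-th subproblem. Then $\A\Delta=0$ and $Z_t\Delta=0$. The latter gives $\ip\Delta{J\Delta J}=0$ and, by Lemma~\ref{lem:str}, $\Delta=(\Delta Q)(Q+\Theta_t)^\top$. So \eqref{eq:I2} implies
\[
0=\|\A\Delta\|^2=\fro\Delta^2+\ip\Delta{\W(\Delta)}\ge(1-4\varepsilon)\fro\Delta^2 ,
\]
and $\Delta=0$.

\underline{\textit{Rate.}}
Let $V_t=g_t+\sigma_r\zeta_t^2$. Since $\sigma_r\zeta_t^2\le2g_t$, we have $g_t\le V_t\le3g_t$. Also $V_0\le2\tr\Xs$. Add \eqref{eq:a} to $\sigma_r$ times \eqref{eq:c}. The error terms are at most
\[
4\dg{E_t}\fro{H_t}+2\sigma_r\zeta_t\dg{E_t}\le\frac{\rho_t}2\fro{H_t}^2+\rho_t\sigma_rg_t+\frac{10}{\rho_t}\dg{E_t}^2 .
\]
Thus every perturbed run with defects at most $2\theta$ satisfies
\begin{equation}\label{eq:V}
\Big(1+\frac{\rho_t\sigma_r}3\Big)V_t+\frac{\rho_t}2\fro{H_t}^2\le V_{t-1}+\frac{10}{\rho_t}\dg{E_t}^2 .
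\end{equation}
For ALM the last term is at most $160\varepsilon^2\rho_t\fro{H_t}^2\le\rho_t\fro{H_t}^2/4$, and $g_t=\tr\Xs-\ip b{y_t}$. This proves \eqref{eq:rate}.

\underline{\textit{The limit.}}
The sequence $y_t$ converges because $\sum_t\rho_t\fro{H_t}<\infty$. Its limit is dual feasible and inherits the eigenvalue bound. If $\sum_t\rho_t=\infty$, then $g_t\to0$. So $\Xs$ and $y_\infty$ are optimal, and $\ker Z(y_\infty)=\range\Xs$. The uniqueness argument above, with $\Theta=0$, shows that $\Xs$ is the only primal solution.
\end{proof}

\subsection{Sensitivity of Assumptions in Theorem \ref{thm:main}}
The examples in \cite{DLY25} exhibit individual multipliers whose subproblems have high rank. The next example shows that an entire run can consist of such multipliers. It uses the general form of the SDP, with a cost matrix other than $I$.

\begin{prop}[Primal simplicity does not imply localization]\label{prop:bad}
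For every $k\ge2$ there is a primal simple SDP with a rank-one solution, a strictly feasible dual, and Barvinok--Pataki bound $k$, that has the following property. For ALM started at $y_0=0$ with any penalties, every solution of every subproblem has rank at least $k$, and no limit point of $(y_t)$ is strictly complementary.
\end{prop}

\begin{proof}
Let $X\in\mathbb S^{k+2}$ have lower right block $X'\in\mathbb S^k$, and put $x=\tr X'$. Minimize $X_{11}+2X_{12}+X_{22}$ over $X\succeq0$ subject to
\[
X_{11}=1,\qquad 2X_{12}+x=0,\qquad -x=0,\qquad X'-(x/k)I=0 .
\]
The last condition is written in an orthonormal basis of the traceless matrices. There are $k(k+1)/2+2$ constraints, so the Barvinok--Pataki bound is $k$. For multipliers $(a,\gamma,\omega,Y')$ the dual slack is
\[
\begin{bmatrix}1-a&1-\gamma\\1-\gamma&1\end{bmatrix}\oplus\big((\omega-\gamma)I_k-Y'\big).
\]
The unique solution is $e_1e_1^\top$. The multiplier $(1,1,2,0)$ is strictly complementary to it, and $(0,1,2,0)$ is strictly feasible.

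The projection in \eqref{eq:kkt} commutes with orthogonal conjugation of $Y'$. So $Y'$ stays zero, and every subproblem solution has $X'=(x/k)I$. We show by induction that $a=1-(1-\gamma)^2$ and $\gamma=\omega<1$, as is true initially. Complementarity gives $X_{12}=-(1-\gamma^+)X_{11}$, so one step reads
\[
a^+=a+\rho(1-X_{11}),\qquad \gamma^+=\gamma+2\rho(1-\gamma^+)X_{11}-\rho x,\qquad \omega^+=\omega+\rho x .
\]
Suppose that $x=0$. Then $\gamma^+\le\omega^+=\gamma<1$, which forces $X_{11}=0$ and $\gamma^+=\gamma$. But then $a^+=a+\rho$ is infeasible. Hence $x>0$, so $\rank X\ge k$, and complementarity gives $\omega^+=\gamma^+$. It follows that $x=(1-\gamma^+)X_{11}$. Therefore $\gamma^+<1$ and $X_{11}>0$, and the $2\times2$ block of the slack is singular. This closes the induction. The $k\times k$ block of the slack vanishes at every step, and hence at every limit point.
\end{proof}

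\section{Global convergence of gradient descent for the factorized subproblems}\label{sec:gd}
By Theorem~\ref{thm:main}, a factor of width $k\ge r$ can represent the solution of every subproblem. We now show that gradient descent finds it. Consider
\begin{equation}\label{eq:GD}\tag{GD}
F^{+}=F-2\eta\,\nabla\mathcal L_t(FF^\top)F,\qquad F\in\R^{n\times k}.
\end{equation}

\begin{thm}\label{thm:gd}
Let $r\le k\le2r$ and $t\ge1$, and put $\chi=1+\rho_t\sigma_1$. Suppose that $\A$ is an $\varepsilon$-invariant isometry with $\varepsilon\le cr^{-5/2}\chi^{-2}$, and let $0<\eta\le cr^{-3/2}\chi^{-2}$. There is an open set containing $0$ and every width-$k$ factor of the ALM iterate $X_{t-1}$, with the following property. From almost every point of this set, \eqref{eq:GD} converges to a factor of $X_t$.
\end{thm}

\begin{rem}[The overall ALM-BM method]
Fix $\rho=O(1/\sigma_1)$ and assume \eqref{eq:p}. Start each subproblem from the previous factor plus a sufficiently small random perturbation with a density, and run \eqref{eq:GD} to convergence. Almost surely, the result is the run described in Theorem~\ref{thm:main}. Larger penalties cost a factor $\chi^4$ in the sample size.

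Theorem~\ref{thm:gd} gives no rate for the inner iteration. However, $(X_t,y_t)$ converges to a strictly complementary pair. So for all large $t$ the hypotheses of \cite[Theorem~2]{DLY25} hold, and that theorem gives a linear rate independent of $t$ for sufficiently small stepsizes.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
After rescaling $X$ and $b$ we may assume $\rho_t=1$. We pad $F$ with zero columns when taking $\tn\cdot$. Write $X=FF^\top$ and $H=X-\Xs$. Up to a constant, $\mathcal L_t$ equals
\[
f(X)=\ip{Z_{t-1}}X+\tfrac12\|\A X-b\|^2 .
\]
Its gradient is $\nabla f(X)=I+\Pi(X)-L$, where $L=Y_{t-1}+\Pi(\Xs)-\W(H)$.

\underline{\textit{Preparation.}}
By \eqref{eq:WH}, $\fro{H_s}/2\le\|\A H_s\|\le2\fro{H_s}$ for all $s\ge0$. Thus $0<\|b\|\le2\sqrt r\chi$, and Theorem~\ref{thm:main}(2) gives $\|y_{t-1}\|\lesssim r$. If $f(X)\le\|b\|^2$, then
\[
\tr X=\ip{Z_{t-1}}X+\ip{y_{t-1}}{\A X}\le\|b\|^2+3\|y_{t-1}\|\,\|b\|\le\Gamma^2:=Cr^{3/2}\chi^2 .
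\]
On the ball $\tn F\le4\Gamma$, inequality \eqref{eq:I1} gives $\tn{\W(H)}_{\mathrm{op}}\lesssim\varepsilon\Gamma^2$. Since $d_{t-1}\le\theta$, on this ball we have
\begin{equation}\label{eq:L}
\tn{PL}_{\mathrm{op}}\le1/4,\qquad \op{LP}\le1/4,\qquad \op{\nabla f(X)}\lesssim\Gamma^2 .
\end{equation}
The Hessian of $F\mapsto f(FF^\top)$ is the quadratic form
\[
\Delta\mapsto2\ip{\nabla f(X)}{\Delta\Delta^\top}+\|\A(\Delta F^\top+F\Delta^\top)\|^2 .
\]
By \eqref{eq:I2} and \eqref{eq:L}, its norm on the ball is $O(\Gamma^2)$, which is at most $1/(2\eta)$.

\underline{\textit{An invariant region.}}
Let $N_\pm=\frac12(I\pm J)PF$, and define
\[
\mathcal R=\{F:\ f(FF^\top)<\|b\|^2,\ \tn{N_+}<\Gamma,\ \tn{N_-}<\Gamma\}.
\]
This set is open and contains $0$. Its points satisfy $\op F\le\Gamma$ and $\tn F\le3\Gamma$. It also contains every factor $F$ of $X_{t-1}$. Indeed, \eqref{eq:kkt} gives $\|\A H_{t-1}\|\le\|b\|$, so $f(X_{t-1})\le\|b\|^2/2$, and Lemma~\ref{lem:str} gives $PF=\Theta_{t-1}Q^\top F$.

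For $F\in\mathcal R$, one step of \eqref{eq:GD} gives
\[
N_\pm^{+}=N_\pm\big((1-2\eta)I-2\eta F^\top(I\mp J)F\big)+\eta(I\pm J)PLF .
\]
The matrix multiplying $N_\pm$ lies between $0$ and $(1-2\eta)I$. Hence
\[
\tn{N_\pm^+}\le(1-2\eta)\tn{N_\pm}+2\eta\cdot\tfrac34\Gamma\le\max\{\tn{N_\pm},\tfrac34\Gamma\}.
\]
Also $\op{F^+}\le2\Gamma$, so $\tn{F^+}\le4\Gamma$. The Hessian bound then shows that the step decreases the objective by at least $\fro{F^+-F}^2/(2\eta)$. Thus each trajectory started in $\mathcal R$ stays in a compact subset of $\mathcal R$. A bounded gradient sequence with this sufficient decrease on an analytic function converges to a critical point \cite{AMA05}.

\underline{\textit{Critical points.}}
Let $F\in\mathcal R$ be critical. The odd matrix $Y=L-\Pi(X)$ satisfies $YF=F$. If $Y\preceq I$, then $X$ solves \eqref{eq:ALP}, so $X=X_t$. Otherwise $Y$ has an eigenvector $v$ with eigenvalue greater than one, and $v$ is orthogonal to the ranges of $F$ and $JF$. Then $L=Y+X-JXJ$ is at least $I$ on $\range F\oplus\R v$. By \eqref{eq:count} and \eqref{eq:L}, this subspace has dimension at most $r$. So $\rank F<k$.

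As in \cite{JBAS10}, take $q\ne0$ with $Fq=0$. The Hessian is negative in the direction $vq^\top$, so $F$ is an unstable fixed point of \eqref{eq:GD}. The iteration maps $\mathcal R$ into itself and has an invertible Jacobian there. For such a map, the points attracted to unstable fixed points form a null set \cite{LPPSJR19}.
\end{proof}

\section{Linearized ALM and singular value thresholding}\label{sec:one}
Proposition~\ref{prop:stab} also applies when the sampling error is evaluated at earlier iterates. This covers two methods with no inner loop. Both start from $X_0=0$ and $y_0=0$ and set
\[
X_t=\rho_t^{-1}(L_t-I)_+ ,
\]
where $(\cdot)_+$ denotes the positive part. The linearized ALM expands $\mathcal L_t$ at $X_{t-1}$, replaces the Hessian $\rho_t\A^*\A$ by its mean $\rho_t\Pi$, and minimizes. This gives
\begin{equation}\label{eq:LALM}\tag{L-ALM}
L_t=\A^*\big(y_{t-1}+\rho_t(b-\A X_{t-1})\big)+\rho_t\Pi(X_{t-1}),\qquad y_t=y_{t-1}+\rho_t(b-\A X_t).
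\end{equation}
Singular value thresholding \cite{CCS10}, with threshold $1/\rho$ and stepsize $1/p$, reads in our scaling
\begin{equation}\label{eq:SVT}\tag{SVT}
\rho_t=\rho,\qquad y_t=y_{t-1}+\rho(b-\A X_{t-1}),\qquad L_t=\A^*y_t .
\end{equation}

\begin{thm}\label{thm:one}
Suppose that $\A$ is an $\varepsilon$-invariant isometry with $\varepsilon\le cr^{-5/2}$. Let $\rho_1\le1/\sigma_1$, and let $\rho_{t-1}\le\rho_t\le2\rho_{t-1}$ for $t\ge2$. Then both methods satisfy, for every $t\ge1$,
\[
\lambda_{r+1}(L_t)\le0.1,\qquad \rank(X_t)\le r,\qquad \fro{X_t-\Xs}^2\le\frac{Cr}{\rho_t\tau_t}.
\]
For \eqref{eq:SVT} we also have $\fro{X_t-\Xs}^2\le12\rho^{-1}\tr\Xs\,(1+\rho\sigma_r/3)^{-t}$.
\end{thm}

\begin{rem}[Algorithmic consequences]
With doubling penalties, \eqref{eq:LALM} has error $O(\sqrt r\,2^{-t}/\rho_1)$, whatever the condition number. Each iteration needs at most $r$ eigenpairs of a sparse plus low-rank matrix, the iterates take $O(|\Omega|+nr)$ memory, and $r$ is not an input. For \eqref{eq:SVT}, convergence is proved in \cite{CCS10} for stepsizes below $2$, and the stepsize $1.2/p$ is used there heuristically. Theorem~\ref{thm:one} covers the stepsize $1/p$; we do not treat other multiples of it.
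\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $Y_t=L_t-\rho_t\Pi(X_t)$. Since $L_t$ is odd, $Y_t$ is obtained from $L_t$ by clipping its eigenvalues to $[-1,1]$. So $Z_t\succeq0$ and $Z_tX_t=0$. Substituting $\A^*\A=\Pi+\W$ shows that \eqref{eq:run} holds with
\begin{align*}
E_t&=-\W\big((\rho_{t-1}+\rho_t)H_{t-1}-\rho_{t-1}H_{t-2}\big)&&\text{for \eqref{eq:LALM}, where $\rho_0=0$},\\
E_t&=-\rho\,\W(H_{t-1})&&\text{for \eqref{eq:SVT}.}
\end{align*}
Suppose that $d_t\le\theta$ for $t<\bar t$. We have $\rho_t\le2\rho_{t-1}$ and $\tau_t\le3\tau_{t-1}$ for $t\ge2$, and $\rho_1\fro{H_0}\le\sqrt r$. So \eqref{eq:WH} gives \eqref{eq:forcing} with an absolute $K$, using only the terms of $S$ with $t<\bar t$.

For $0<s\le1$, replace the last step by the one with data $(s\rho_{\bar t},sE_{\bar t})$. Explicitly, let
\[
L(s)=Y_{\bar t-1}+s\big(\rho_{\bar t}\Pi(\Xs)+E_{\bar t}\big),\qquad X(s)=(s\rho_{\bar t})^{-1}(L(s)-I)_+ ,
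\]
and let $Y(s)$ be the clipping of $L(s)$. This is again a perturbed run. Its $\alpha$ and $\xi$ are no larger, and it is the original run when $s=1$. Moreover, $Y(s)$ is continuous and tends to $Y_{\bar t-1}$ as $s\to0$. The continuity argument in the proof of Theorem~\ref{thm:main} now gives $d_t\le\theta$ for all $t$, and $S\le Cr$. The first three claims follow from \eqref{eq:count} and the bound on $S_2$.

For \eqref{eq:SVT}, the last term of \eqref{eq:V} is at most $\rho\fro{H_{t-1}}^2/4$. As $\rho\sigma_r\le1$, the quantity $V_t+\rho\fro{H_t}^2/4$ shrinks by a factor of at least $1+\rho\sigma_r/3$ at each step. Its initial value is at most $3\tr\Xs$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For random matrix completion, the low rank of ALM subproblems holds along the whole run. Started at zero, the method stays at rank at most $r$ for all penalties and all condition numbers. When the penalties have infinite sum, it selects a strictly complementary multiplier. Gradient descent on a thin factor follows the run for moderate penalties, and two one-step methods obey the same rank bound. For general primal simple programs, both the rank bound and the selection can fail.

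The analysis is limited to exact observations and the zero initial multiplier. Its sample size is optimal in $n$, but we do not expect the factor $\mu^2r^8$ to be necessary. Finding the right dependence on $r$, and a rate for gradient descent on the early subproblems, are left open.

\appendix
\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}
Let $W$ be the odd matrix with entries $W_{i,n_1+j}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. With $\circ$ denoting the entrywise product,
\[
\W(G_1G_2^\top)=W\circ(G_1G_2^\top)+W\circ(G_2G_1^\top).
\]
Put $\nu=\sqrt{\mu r/n}$ and $\beta=C_1\sqrt{n\log n/p}$, where $C_1$ is a large absolute constant. For matrices $G,G'$ with $n$ rows, let $G\odot G'$ be the matrix whose $l$-th row is the tensor product of their $l$-th rows. Then
\begin{equation}\label{eq:odot}
\row{G\odot G'}\le\row G\row{G'},\qquad \fro{G\odot G'}=\fro{G'\odot G}\le\fro G\row{G'} .
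\end{equation}

A \emph{word} is an expression built from the two generators $Q/(2\nu)$ and $I_n/2$ by the operations
\[
(G,G')\mapsto G\odot G',\qquad G\mapsto WG/(10\beta).
\]
Its \emph{size} is the number of generators plus the number of factors $W$ in it. We identify a word with the matrix that it evaluates to.

\begin{lem}\label{lem:words}
With probability at least $1-n^{-10}$, we have $\op W\le\beta$, and every word, of any size, satisfies $\row G\le1$.
\end{lem}

\begin{proof}
Let $W_l$ be the $l$-th row of $W$. Let $W^{(l)}$ be $W$ with row and column $l$ set to zero, and let $G^{(l)}$ be the word $G$ evaluated at $W^{(l)}$. The entries of $W_l$ are independent of each other and of $G^{(l)}$. They are centered, bounded by $1/p$, and have variance at most $1/p$.

We use Bernstein's inequality in Hilbert space \cite{Pin94}. It states that independent centered vectors with $\|x_j\|\le a$ and $\sum_j\mathbb E\|x_j\|^2\le v$ satisfy
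\[
\mathbb P\Big(\Big\|\sum_jx_j\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2au/3}\Big).
\]
Let $s_0=\lceil\log_2n\rceil$. A word of size at most $2s_0$ is a string of at most $4s_0$ symbols from a four-letter alphabet, so there are $n^{O(1)}$ such words. Since $np\ge\log n$, a union bound gives
\[
\|W_lG^{(l)}\|\le\beta\row{G^{(l)}}\qquad\text{for all $l$ and all words of size at most $2s_0$},
\]
except with probability $n^{-10}/2$. The matrix Bernstein inequality \cite{Tro12}, with the same parameters $a=1/p$ and $v=n/p$, gives $\op W\le\beta$ except with probability $n^{-10}/2$. We work on the intersection of these events.

\underline{\textit{Short words.}}
Define
\[
\psi(G)=\max_l\big(\row{G^{(l)}}+\fro{G-G^{(l)}}\big)\ge\row G .
\]
The generators have $\psi\le1/2$. Expanding the product and using \eqref{eq:odot} gives $\psi(G\odot G')\le\psi(G)\psi(G')$. Next, let $G$ have size at most $2s_0$. Since $W-W^{(l)}=e_lW_l+W_l^\top e_l^\top$,
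\begin{align*}
\fro{WG-W^{(l)}G^{(l)}}&\le\beta\fro{G-G^{(l)}}+2\beta\row{G^{(l)}}\le2\beta\psi(G),\\
\|W_lG\|&\le\|W_lG^{(l)}\|+\beta\fro{G-G^{(l)}}\le\beta\psi(G).
\end{align*}
The second line holds for every $l$, so $\row{WG}\le\beta\psi(G)$ and $\row{W^{(l)}G^{(l)}}\le3\beta\psi(G)$. Hence $\psi(WG/(10\beta))\le\psi(G)/2$. By induction, a word of size $s\le2s_0$ has $\row G\le2^{-s}$.

\underline{\textit{Long words.}}
We claim that $\fro G\le1$ for all words of size $s\ge s_0$. For $s\le2s_0$ this follows from $\sqrt n\,2^{-s_0}\le1$. For larger $s$ we use induction. If $G=WG'/(10\beta)$, then $G'$ has size at least $s_0$, and $\fro G\le\fro{G'}\le1$. If $G=G'\odot G''$, then one factor has size at least $s_0$, and hence Frobenius norm at most one. The rows of the other factor have norm at most one, so \eqref{eq:odot} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
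Work on the event of Lemma~\ref{lem:words}. For any matrix $G$ with $n$ rows, define
\[
[G]=\inf\Big\{\sum_a\op{O_a}:\ G=\sum_aG_aO_a,\ \text{a finite sum in which each $G_a$ is a word}\Big\}.
\]
This is finite because $I_n/2$ is a word, and it is at least $\row G$ by Lemma~\ref{lem:words}. So it is a norm for each number of columns. The definition and the identity $(GO)\odot(G'O')=(G\odot G')(O\otimes O')$ give
\[
[Q]\le2\nu,\qquad [GO]\le[G]\op O,\qquad [G\odot G']\le[G][G'],\qquad [WG]\le10\beta[G].
\]
For every word, $JG=GO$ with some orthogonal $O$. This follows by induction from $JQ=QJ_0$, $JW=-WJ$, and $J(G\odot G')=(JG)\odot G'$. Hence $[JG]=[G]$ for all $G$. The norm
\[
\tn G=\max\big\{[G]/(2\nu),\ \op G\big\}
\]
therefore satisfies \eqref{eq:N}.

Let $G_1,G_2,G_3\in\R^{n\times2r}$, and put $R=(W\circ(G_1G_2^\top))G_3$. Its $l$-th row is
\begin{equation}\label{eq:rowR}
R_l=(G_1)_l\sum_jW_{lj}\,(G_2)_j^\top(G_3)_j .
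\end{equation}
The sum in \eqref{eq:rowR} is the $l$-th row of $W(G_2\odot G_3)$, arranged as a square matrix. So $R$ is obtained from $G_1\odot W(G_2\odot G_3)$ by applying the map $x\otimes x'\otimes x''\mapsto\ip x{x'}x''$ to each row. This linear map has norm $\sqrt{2r}$. Hence
\[
[R]\le10\sqrt{2r}\,\beta\,[G_1][G_2][G_3].
\]
Formula \eqref{eq:rowR} also gives
\[
\fro R\le\fro{G_1}\row{W(G_2\odot G_3)}\le10\beta\fro{G_1}[G_2][G_3]
\]
and
\[
\fro R\le\row{G_1}\op W\fro{G_2\odot G_3}\le\beta\,[G_1]\min\big\{\fro{G_2}[G_3],\ [G_2]\fro{G_3}\big\}.
\]
Applying the last bound with $G_3x$ in place of $G_3$, for unit vectors $x$, yields $\op R\le\beta[G_1][G_2]\op{G_3}$.

Now use $[G]\le2\nu\tn G$, and add the term with $G_1$ and $G_2$ exchanged. We obtain \eqref{eq:I1} and \eqref{eq:I2} with
\[
\varepsilon=80\sqrt{2r}\,\beta\nu^2=80\sqrt2\,C_1\,\mu r^{3/2}\sqrt{\frac{\log n}{np}} .\qedhere
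\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMA05} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005).
\bibitem{Bar95} A. I. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. 13 (1995).
\bibitem{BLM15} M. Bayati, M. Lelarge, and A. Montanari, \emph{Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab. 25 (2015).
\bibitem{BJ14} S. Bhojanapalli and P. Jain, \emph{Universal matrix completion}, ICML, 2014.
\bibitem{BVB16} N. Boumal, V. Voroninski, and A. S. Bandeira, \emph{The non-convex Burer--Monteiro approach works on smooth semidefinite programs}, NeurIPS, 2016.
\bibitem{BM03} S. Burer and R. D. C. Monteiro, \emph{A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization}, Math. Program. 95 (2003).
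\bibitem{CCS10} J.-F. Cai, E. J. Cand\`es, and Z. Shen, \emph{A singular value thresholding algorithm for matrix completion}, SIAM J. Optim. 20 (2010).
\bibitem{CR09} E. J. Cand\`es and B. Recht, \emph{Exact matrix completion via convex optimization}, Found. Comput. Math. 9 (2009).
\bibitem{CT10} E. J. Cand\`es and T. Tao, \emph{The power of convex relaxation: Near-optimal matrix completion}, IEEE Trans. Inform. Theory 56 (2010).
\bibitem{CCFMY20} Y. Chen, Y. Chi, J. Fan, C. Ma, and Y. Yan, \emph{Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization}, SIAM J. Optim. 30 (2020).
\bibitem{Din26} L. Ding, \emph{Growth and error bounds for overparameterized Burer--Monteiro formulations of semidefinite programs}, arXiv:2612.00572 (2026).
\bibitem{DC20} L. Ding and Y. Chen, \emph{Leave-one-out approach for matrix completion: Primal and dual analysis}, IEEE Trans. Inform. Theory 66 (2020).
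\bibitem{DLY25} L. Ding, H. Lu, and J. Yang, \emph{New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming}, arXiv:2505.15775 (2025).
\bibitem{DU21} L. Ding and M. Udell, \emph{On the simplicity and conditioning of low rank semidefinite programs}, SIAM J. Optim. 31 (2021).
\bibitem{DY26} L. Ding and J. Yang, \emph{A triangular log-det PDHG for semidefinite programming: Complementarity selection and global linear convergence}, arXiv:2611.03638 (2026).
\bibitem{GK25} D. Garber and A. Kaplan, \emph{Low-rank extragradient methods for scalable semidefinite optimization}, Oper. Res. Lett. 60 (2025).
\bibitem{Gul91} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991).
\bibitem{JN15} P. Jain and P. Netrapalli, \emph{Fast exact matrix completion with finite samples}, COLT, 2015.
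\bibitem{JBAS10} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, \emph{Low-rank optimization on the cone of positive semidefinite matrices}, SIAM J. Optim. 20 (2010).
\bibitem{LPPSJR19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program. 176 (2019).
\bibitem{LLGY26} H. Li, H. Liu, D. Ge, and Y. Ye, \emph{A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs}, arXiv:2607.17933 (2026).
\bibitem{LDZ24} F.-Y. Liao, L. Ding, and Y. Zheng, \emph{Inexact augmented Lagrangian methods for conic optimization: Quadratic growth and linear convergence}, NeurIPS, 2024.
\bibitem{MWCC20} C. Ma, K. Wang, Y. Chi, and Y. Chen, \emph{Implicit regularization in nonconvex statistical estimation}, Found. Comput. Math. 20 (2020).
\bibitem{MF24} J. Ma and S. Fattahi, \emph{Convergence of gradient descent with small initialization for unregularized matrix completion}, COLT, 2024.
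\bibitem{MSC24} R. D. C. Monteiro, A. Sujanani, and D. Cifuentes, \emph{A low-rank augmented Lagrangian method for large-scale semidefinite programming based on a hybrid convex-nonconvex approach}, arXiv:2401.12490 (2024).
\bibitem{ORXYY16} S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, \emph{Sparse recovery via differential inclusions}, Appl. Comput. Harmon. Anal. 41 (2016).
\bibitem{Pat98} G. Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res. 23 (1998).
\bibitem{Pin94} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces},
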